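# Generalization Analysis on Concurrent Verifiers for Relational Requirements

Claude

*Autonomous unpublished manuscript*

## Abstract

A concurrent verifier (CV) sits behind a trained model and corrects outputs that break a requirement. If the requirement concerns one input at a time and the ground truth obeys it, correction is harmless. Monotonicity, robustness and logical consistency are different because they relate the outputs on several inputs. Every released answer then restricts the later ones, and one mistake can force many others.

We classify all constraint languages on $K$ labels by the cost of enforcing them on $T$ i.i.d. queries, given a model of error $\epsilon$. If the language has a majority polymorphism, a CV keeps the error below $(K-1)\epsilon$ forever, with no extra data. Otherwise every such CV can be driven to error nearly $1/3$, however small $\epsilon$ is. Unlabeled samples remove this obstacle: for any requirement, $O(T\log(K/\eta))$ of them give error $O(\epsilon)+\eta$. Without a majority polymorphism, linearly many samples are also necessary. The number needed per query tends to zero with $\epsilon$ exactly when the language has a near-unanimity polymorphism.

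## 1 Introduction

Deployed models must often respect rules that accuracy alone does not secure. Nishino, Nakamura and Yasuda [1] proposed enforcing such rules with a *concurrent verifier*, which inspects each output and replaces it when necessary. They asked how this affects generalization. Their requirements are *pointwise*: a function $c(x,y)$ says whether label $y$ is acceptable for input $x$. If the ground truth obeys $c$, a model of error $\epsilon$ still has error at most $\epsilon$ after verification.

Many requirements are instead *relational*. A stronger applicant should not receive a lower rating, and nearby images should not receive conflicting labels. Robustness is in fact one of the use cases in [1]. There it is approximated by pointwise rules around unlabeled *verification samples*, with the advice to add samples where coverage is poor. This leaves two questions. Which relational requirements can a CV enforce exactly while preserving accuracy? How many verification samples does it need?

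The difficulty is that answers cannot be withdrawn. A wrong answer may agree with everything seen so far and still contradict the correct answers to most future queries. The class of functions satisfying the requirement may also have unbounded VC dimension, so we cannot assume that it is learnable.

This paper answers both questions for every finite label set.

a) We show that a CV can preserve small error without verification samples if and only if the constraint language has a majority polymorphism (Theorems 5.1 and 5.2).

b) We give a CV for arbitrary requirements whose sample size is linear in the number of queries and involves no complexity measure (Theorem 6.1).

c) We prove the following trichotomy for a fixed small target error (Theorem 6.4).

| Polymorphisms | Example rule | Samples for $T$ queries |
|---|---|---|
| majority | if $x$ is positive, so is $x'$ | $0$ |
| near-unanimity, no majority | $x,x',x''$ are not all positive | $\Theta(T)$, with a constant that vanishes as $\epsilon\to0$ |
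| no near-unanimity | if $x$ and $x'$ are positive, so is $x''$ | $\Theta(T)$, uniformly in small $\epsilon$ |

### 1.1 Use Cases of Relational Requirements

**Ordered outputs:** Monotonicity and Lipschitz-type fairness consist of constraints $g(x)-g(x')\le\rho(x,x')$. The median preserves them, so they belong to the first row.

**Robustness with abstention:** Add a label $\bot$, and forbid nearby inputs from receiving two different labels other than $\bot$. Consider the operation that returns the repeated one of its three arguments, or $\bot$ if all three differ. It preserves this rule, which therefore also belongs to the first row.

**Logical consistency:** Implications and exclusions between two yes/no answers belong to the first row. Rules with two premises and parity rules belong to the last.

## 2 Related Work

Generalization under pointwise constraints is studied in [1, 2, 3]. Runtime monitors for robustness and individual fairness [4] report conflicts with earlier decisions, but they do not repair them.

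Reconstruction filters [5, 6, 7] repair a function on the fly by querying it at points of their choice, chiefly for monotonicity. In our setting the requirement is general and the input distribution is unknown. Our lower bounds hold even when the entire model is known.

The closest classification is the trichotomy of Chen, Valeriote and Yoshida [8] for *testing* assignments to constraint satisfaction problems with existential variables. Near-unanimity also marks a boundary there, and our algebraic case analysis is similar in spirit. The first boundary differs: constant-query testing needs a Maltsev polymorphism in addition to a majority, and so excludes monotonicity.

Several of our techniques have precedents.

- Veldt [9], building on [10], proved that a random greedy independent set gives a 2-approximate vertex cover. Theorem 5.1 extends this symmetry argument to every majority operation. The new step is a choice of replacement labels that prevents errors from cascading.
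- Samples serve as stand-ins for future arrivals in prophet inequalities [11].
- Mutual information is a standard means of controlling the adaptive reuse of data [12].
- Our lower bound hides an index by secret sharing with linear codes [13], a device also familiar from testing lower bounds [14].

To our knowledge, the classification and the verifier for arbitrary requirements are new.

## 3 Preliminaries

Let $\mathcal Y=[K]$ with $K\ge2$. We take the input domain $\mathcal X$ to be countable, only to avoid questions of measurability. Given a distribution $\mathcal D$ on $\mathcal X$ and a ground truth $f:\mathcal X\to\mathcal Y$, the error of a model $h$ is
$$L_{\mathcal D}(h)=\mathbb P_{x\sim\mathcal D}[h(x)\ne f(x)].$$

**Constraint languages:** A *constraint language* $\Gamma$ is a set of relations on $\mathcal Y$. We assume that it contains equality and every singleton $\{y\}$. Thus a designer may tie two inputs together or fix the label of an input.

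**Definition 3.1.** An operation $\mathcal Y^l\to\mathcal Y$ is a *polymorphism* of $\Gamma$ if, for every $R\in\Gamma$, applying it coordinatewise to $l$ tuples of $R$ gives a tuple of $R$. An operation of arity $l\ge3$ is a *near-unanimity* (NU) operation if it returns $y$ whenever at least $l-1$ arguments equal $y$. A *majority* operation is a ternary NU operation.

**Relative entropy:** We use natural logarithms and the following elementary fact. If $P$ gives no mass to a set of $Q$-measure $b$, then
$$\mathrm{KL}(P\|Q)\ge-\ln(1-b)\ge b. \tag{1}$$

## 4 Concurrent Verifier for Relational Requirements

A *requirement* is a nonempty set $\mathcal F\subseteq\mathcal Y^{\mathcal X}$. It is a *$\Gamma$-requirement* if it is the solution set of a family of constraints $(g(x_1),\dots,g(x_l))\in R$ with $R\in\Gamma$. Such a set is closed under the pointwise action of every polymorphism. The requirements of [1] are those given by unary constraints.

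A finite set $C\subseteq\mathcal X\times\mathcal Y$ is *consistent* if some $g\in\mathcal F$ extends it. For consistent $C$, define the *allowed labels* and the *blocked inputs* by
$$A_C(x)=\{g(x):g\in\mathcal F\text{ extends }C\},\qquad B(C)=\{x:h(x)\notin A_C(x)\}.$$

**Definition 4.1.** A *CV with $n$ samples* is a possibly randomized procedure that knows $\mathcal F$ and $h$, but not $\mathcal D$ or $f$. It first receives $n$ unlabeled samples from $\mathcal D$. It then receives queries $x_1,x_2,\dots$ and releases an answer $a_t$ before seeing $x_{t+1}$. For every query sequence, the transcript $C_t=\{(x_i,a_i):i\le t\}$ must stay consistent.

For finite $\mathcal X$, consistency is exactly what is needed to avoid a violation, because all the remaining inputs might be queried next. Accuracy is measured on i.i.d. queries from $\mathcal D$:
$$\mathrm{Err}_T=\frac1T\sum_{t=1}^T\mathbb P[a_t\ne f(x_t)].$$

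We assume $f\in\mathcal F$ throughout. This loses little, since $f$ may be any member of $\mathcal F$. If the observed labels differ from $f$ with probability $\zeta$, each error rate changes by at most $\zeta$.

## 5 Inference Time Verification

We begin with $n=0$. Suppose that $\mathcal F$ is closed under a majority operation $\mathsf{maj}$. When the model's label is not allowed, the CV must pick a replacement. This choice matters, because the replacement constrains future answers too.

For a nonempty set $A=\{y_1<\dots<y_l\}$ and a label $u$, define $\mathrm{sel}(A,u)\in A$ as follows. If $u\in A$, it is $u$. Otherwise put $y\circ y'=\mathsf{maj}(y,y',u)$ and compute
$$(\cdots((y_1\circ y_2)\circ y_3)\cdots)\circ y_l .$$
Return this label if it lies in $A$, and return $y_1$ if not. The CV answers
$$a_t=h_{C_{t-1}}(x_t),\qquad\text{where}\quad h_C(x)=\mathrm{sel}(A_C(x),h(x)).$$

**Theorem 5.1.** *Let $\mathcal F$ be closed under a majority operation, and let $L_{\mathcal D}(h)\le\epsilon$. Then, for every $t$,*
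$$\mathbb P[a_t\ne f(x_t)]\le(K-1)\epsilon .$$
*Moreover, with probability at least $1-\delta$, we have $L_{\mathcal D}(h_{C_t})\le(K-1)\epsilon/\delta$ for all $t$ simultaneously.*

The proof is in Appendix A. The selection rule ensures that overriding a correct prediction rules out no further correct label. Damage can then start only at the model's own mistakes, and these are eliminated as fast as they cause damage.

For $K=2$ the expected error never exceeds that of the model, as in the pointwise case. For robustness with abstention the factor $K-1$ improves to $2$ (Remark A.2).

No other language admits a guarantee of this kind.

**Theorem 5.2.** *Suppose that $\Gamma$ has no majority polymorphism, and let $\epsilon,\gamma>0$. There are a $\Gamma$-requirement on a finite domain, a model $h$ and a number $T_0$ with the following property. For every $T\ge T_0$ and every CV with no samples, some $\mathcal D$ and $f\in\mathcal F$ satisfy*
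$$L_{\mathcal D}(h)\le\epsilon\qquad\text{and}\qquad \mathrm{Err}_T\ge\tfrac13-\gamma .$$

This is a special case of Theorem 6.3; see Appendix E. The construction has many frequent inputs, and the model is wrong on exactly one of them. Accepting that prediction forces a mistake within each of many rare pairs of inputs. Either member of a pair, seen alone, reveals nothing about which prediction is wrong. The CV must therefore commit before it can find out.

**Running time analysis:** Under a majority operation, a set is consistent if all its subsets of size at most two are consistent ([15]; see Appendix C). The $t$-th answer thus needs at most $Kt$ consistency checks on such subsets. The model is evaluated only at $x_t$.

## 6 Verification with Unlabeled Samples

We now give the CV verification samples and let it know the horizon $T$.

### 6.1 Arbitrary Requirements

Fix $\gamma\in(0,1/2]$ and an integer $\Delta$, and take $n=T\Delta$ samples $\tilde x_1,\dots,\tilde x_n$. Call $I\subseteq[n]$ *clean* if $\{(\tilde x_i,h(\tilde x_i)):i\in I\}$ is consistent. The CV works as follows.

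1. Draw a clean set $I$ with probability proportional to $\gamma^{|I|}(1-\gamma)^{n-|I|}$.
2. Put $n_t=(T-t)\Delta$ and $V_t=\{(\tilde x_i,h(\tilde x_i)):i\in I,\ i\le n_t\}$.
3. At time $t$, answer $h(x_t)$ if it lies in $A_{C_{t-1}\cup V_t}(x_t)$. Otherwise answer the least label in that set.

Thus the CV treats the clean samples as answers already given, and forgets $\Delta$ samples per query. Since $V_t\subseteq V_{t-1}$, the set $C_t\cup V_t$ is always consistent.

**Theorem 6.1.** *Let $\mathcal F$ be any requirement, $L_{\mathcal D}(h)\le\epsilon$, $\eta\in(0,1/2]$ and $\Delta=\lceil\gamma^{-2}\ln(K/\eta)\rceil$. Then*
$$\frac1T\sum_{t=1}^T\mathbb P[a_t\ne h(x_t)]\le\frac{\epsilon}{(1-\gamma)^2}+\eta .$$
*In particular, taking $\gamma=1/2$, a CV with $T\lceil4\ln(K/\eta)\rceil$ samples achieves $\mathrm{Err}_T\le5\epsilon+\eta$.*

The proof is in Appendix B. It tracks how far the remembered samples are from being independent, given the transcript. Whenever a query is likely to be blocked, forgetting samples removes more divergence than the answer can add.

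For small $\gamma$ and $\eta$, the rate of modifications approaches $\epsilon$. This is the rate incurred by a verifier that knows $f$ and simply outputs it.

**Running time analysis:** Each query needs at most $K$ consistency checks. Drawing $I$ may be intractable, so this theorem is a statistical guarantee only.

### 6.2 Near-Unanimity Requirements

With an NU operation there is no need to forget. The CV first chooses $g\in\mathcal F$ with the fewest disagreements with $h$ on the samples. It treats all the pairs $(\tilde x_i,g(\tilde x_i))$ as answers already given. After that it answers $h(x_t)$ if this label is allowed, and the least allowed label otherwise.

**Theorem 6.2.** *Let $\mathcal F$ be closed under an NU operation of arity $k+1$. Let $L_{\mathcal D}(h)\le\epsilon$ with $\epsilon\in(0,1)$, and let $24k\le n\le T$. Then*
$$\mathrm{Err}_T\le\epsilon+2K\,(\epsilon/K)^{(n/2T)^{24k}} .$$

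The proof is in Appendix C. We have not optimized the exponent. What matters is that the bound vanishes with $\epsilon$ for every fixed ratio $n/T>0$.

### 6.3 Lower Bounds

**Theorem 6.3.** *Let $N\ge\lambda\ge6$ and $n\ge0$ be integers, and let $\epsilon>0$. Suppose that one of the following holds.*

*(a) $\Gamma$ has no majority polymorphism, $N\epsilon\le1/3$, and $T\ge8\lambda^5N(n+1/\epsilon)$.*

*(b) $\Gamma$ has no NU polymorphism, $N\epsilon\le1/11$, and $T\ge40\lambda^4(n+1/\epsilon)$.*

*Then there are a $\Gamma$-requirement on a finite domain and a model $h$, both independent of $T$, with the following property. For every CV with $n$ samples, some $\mathcal D$ and $f\in\mathcal F$ satisfy*
$$L_{\mathcal D}(h)=\epsilon\qquad\text{and}\qquad\mathrm{Err}_T\ge(1-5/\lambda)N\epsilon .$$

The proof is in Appendix D. The parameter $N$ is the factor by which the error is amplified.

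Consider a language with no majority polymorphism, a small $\epsilon$ and a large $T$. By (a), a guarantee of error $O(\epsilon)$ needs $\Omega(T)$ samples. By Theorem 6.1, $O(T\log(K/\epsilon))$ samples suffice.

### 6.4 The Trichotomy

Let $n_\Gamma(T,\epsilon,\eta)$ be the least $n$ with the following property. For every $\Gamma$-requirement and every model $h$, some CV with $n$ samples achieves $\mathrm{Err}_T\le\eta$ for all $\mathcal D$ and $f\in\mathcal F$ with $L_{\mathcal D}(h)\le\epsilon$.

**Theorem 6.4.** *Let $0<\eta\le1/30$ and $0<\epsilon\le\eta/(10K)$. Every language satisfies $n_\Gamma\le T\lceil4\ln(2K/\eta)\rceil$. Furthermore:*

1. *If $\Gamma$ has a majority polymorphism, then $n_\Gamma=0$ for all $T$.*
2. *If $\Gamma$ has an NU polymorphism but no majority polymorphism, then $n_\Gamma\ge10^{-6}\epsilon T$ for all large $T$, and $\lim_{\epsilon\to0}\limsup_{T\to\infty}n_\Gamma/T=0$.*
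3. *If $\Gamma$ has no NU polymorphism, then $n_\Gamma\ge10^{-6}T$ for all large $T$.*

The proof is in Appendix E. In the first case a sufficiently accurate model needs no verification samples. In the second, a better model needs fewer samples but always needs some. In the third, the order of the sample size does not improve with the model's accuracy.

## 7 Conclusion

We determined which relational requirements a concurrent verifier can enforce without destroying accuracy, and how the necessary unlabeled data grows with the number of queries. Majority and near-unanimity polymorphisms mark the two boundaries.

The lower bounds concern the worst requirement in a language, so particular requirements may be easier. Consistency holds on every query sequence, whereas the accuracy bounds need i.i.d. queries. Three quantitative questions remain open: the best factor in Theorem 5.1, the necessity of the logarithm in Theorem 6.1, and the exact dependence on $\epsilon$ in the middle case.

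## References

[1] M. Nishino, K. Nakamura, N. Yasuda. Generalization analysis on learning with a concurrent verifier. NeurIPS, 2022.

[2] M. Nishino, K. Nakamura, N. Yasuda. Understanding the impact of introducing constraints at inference time on generalization error. ICML, 2024.

[3] K. Wang, H. He, T. D. Nguyen, P. Kumar, D. Roth. On regularization and inference with label constraints. ICML, 2023.

[4] A. Gupta, T. A. Henzinger, K. Kueffner, K. Mallik, D. Pape. Monitoring robustness and individual fairness. arXiv:2506.00496, 2025.

[5] N. Ailon, B. Chazelle, S. Comandur, D. Liu. Property-preserving data reconstruction. *Algorithmica*, 2008.

[6] M. Saks, C. Seshadhri. Local monotonicity reconstruction. *SIAM J. Comput.*, 2010.

[7] E. Gergatsouli, B. Lucier, C. Tzamos. Black-box methods for restoring monotonicity. ICML, 2020.

[8] H. Chen, M. Valeriote, Y. Yoshida. Testing assignments to constraint satisfaction problems. FOCS, 2016.

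[9] N. Veldt. Growing a random maximal independent set produces a 2-approximate vertex cover. arXiv:2209.04673, 2022.

[10] N. Ailon, M. Charikar, A. Newman. Aggregating inconsistent information: ranking and clustering. *J. ACM*, 2008.

[11] P. Azar, R. Kleinberg, S. M. Weinberg. Prophet inequalities with limited information. SODA, 2014.

[12] D. Russo, J. Zou. Controlling bias in adaptive data analysis using information theory. AISTATS, 2016.

[13] J. L. Massey. Minimal codewords and secret sharing. Joint Swedish-Russian Workshop on Information Theory, 1993.

[14] E. Ben-Sasson, P. Harsha, S. Raskhodnikova. Some 3CNF properties are hard to test. *SIAM J. Comput.*, 2005.

[15] K. Baker, A. Pixley. Polynomial interpolation and the Chinese remainder theorem for algebraic systems. *Math. Z.*, 1975.

[16] D. Geiger. Closed systems of functions and predicates. *Pacific J. Math.*, 1968.

[17] A. Kazda, D. Zhuk. Existence of cube terms in finite algebras. arXiv:1901.04975, 2019.

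[18] P. Marković, M. Maróti, R. McKenzie. Finitely related clones and algebras with cube terms. *Order*, 2012.

[19] J. Berman, P. Idziak, P. Marković, R. McKenzie, M. Valeriote, R. Willard. Varieties with few subalgebras of powers. *Trans. AMS*, 2010.

[20] D. Hobby, R. McKenzie. *The Structure of Finite Algebras*. AMS, 1988.

[21] M. Valeriote. A subalgebra intersection property for congruence distributive varieties. *Canad. J. Math.*, 2009.

[22] Á. Szendrei. A survey on strictly simple algebras and minimal varieties. In *Universal Algebra and Quasigroup Theory*, 1992.

## A Proof of Theorem 5.1

**Lemma A.1.** *Let $C$ be consistent, let $f(x')\in A_C(x')$, and let $a=\mathrm{sel}(A_C(x),f(x))$. Then $f(x')\in A_{C\cup\{(x,a)\}}(x')$.*

*Proof.* Put $u=f(x)$, $A=A_C(x)$ and
$$E=\{g(x):g\in\mathcal F\text{ extends }C,\ g(x')=f(x')\}.$$
The set $E$ is nonempty, and we must show that $a\in E$.

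If $g,g'\in\mathcal F$ extend $C$, then $\mathsf{maj}(g,g',f)$ belongs to $\mathcal F$ and extends $C$. Its value at $x$ is $g(x)\circ g'(x)$. If either $g$ or $g'$ agrees with $f$ at $x'$, so does this function. Hence
$$A\circ A\subseteq A,\qquad E\circ A\subseteq E,\qquad A\circ E\subseteq E .$$

If $u\in A$, take any $y\in E$. Then $a=u=y\circ u\in E$. If $u\notin A$, the product of all the elements of $A$ has a factor in $E$. The product therefore lies in $E$, and it equals $a$. ∎

*Proof of Theorem 5.1.* Call $x$ *good* if $h(x)=f(x)$, and *bad* otherwise. Define
$$\phi_C(x)=\begin{cases}\mathbf 1[f(x)\notin A_C(x)]&x\text{ good},\\ |A_C(x)\setminus\{f(x)\}|&x\text{ bad},\end{cases}\qquad\Phi(C)=\mathbb E_{x\sim\mathcal D}\,\phi_C(x).$$
If $h_C(x)\ne f(x)$, then $\phi_C(x)\ge1$. Thus $L_{\mathcal D}(h_C)\le\Phi(C)$. Since $f\in\mathcal F$, we also have $\Phi(\emptyset)\le(K-1)\epsilon$.

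Fix a consistent $C$. Let
$$d(x,x')=\phi_{C\cup\{(x,h_C(x))\}}(x')-\phi_C(x')$$
be the effect on $x'$ of answering $x$. We claim that
$$d(x,x')+d(x',x)\le0. \tag{2}$$

By symmetry, it is enough to treat the case $d(x,x')>0$. Allowed sets can only shrink. Hence $x'$ is good, $f(x')\in A_C(x')$, and $d(x,x')=1$. Writing $a=h_C(x)$, the set
$$C\cup\{(x,a),(x',f(x'))\}$$
is inconsistent.

By Lemma A.1, $a\ne\mathrm{sel}(A_C(x),f(x))$. It follows that $x$ is bad and that $a\ne f(x)$. On the other hand, $h_C(x')=f(x')$, so answering $x'$ removes $a$ from the allowed labels of $x$. Thus $d(x',x)\le-1$, which proves (2).

Averaging (2) over independent $x,x'\sim\mathcal D$ gives $\mathbb E\,d(x,x')\le0$. Hence $\Phi(C_t)$ is a nonnegative supermartingale. The first claim follows because $x_t$ is independent of $C_{t-1}$. The second follows from Ville's maximal inequality. ∎

**Remark A.2.** In the abstention example, $\bot$ is allowed at every input not yet queried. If $h(x)$ is not allowed there, the allowed set is $\{\bot\}$ or $\{\bot,y\}$, and $\mathrm{sel}$ returns $\bot$. So every answer at $x$ lies in $\{h(x),\bot\}$. Counting only these two labels in $\phi_C(x)$ for bad $x$, the same proof gives error at most $2\epsilon$.

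## B Proof of Theorem 6.1

Let $v_i=\tilde x_i$ if $i\in I$, and let $v_i=\ast$ otherwise. Let $\nu$ be the law that gives $\ast$ with probability $1-\gamma$ and a sample from $\mathcal D$ with probability $\gamma$. Write $H_t=(x_1,a_1,\dots,x_t,a_t)$, and define
$$\Psi_t=\mathbb E\,\mathrm{KL}\big(P_{v_{\le n_t}\mid H_t}\,\big\|\,\nu^{n_t}\big),\qquad\Psi_t'=\mathbb E\,\mathrm{KL}\big(P_{v_{\le n_t}\mid H_{t-1}}\,\big\|\,\nu^{n_t}\big).$$
Put $B_t=B(C_{t-1}\cup V_t)$. Since $x_t$ is a fresh sample,
$$q_t:=\mathbb P[a_t\ne h(x_t)]=\mathbb E\,\mathcal D(B_t).$$

**Initial divergence.** Let $\mu$ be the law of a subset of $[n]$ that includes each index independently with probability $\gamma$. Given the samples, let $Z$ be the $\mu$-probability of being clean.

The joint law of the samples and $I$ has divergence $\mathbb E\ln(1/Z)$ from $\mathcal D^n\times\mu$. Under $\mathcal D^n\times\mu$, the vector $v$ has law $\nu^n$. Any set that avoids the samples with $h\ne f$ is clean. So if there are $b$ such samples, then $Z\ge(1-\gamma)^b$. Data processing gives
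$$\Psi_0\le\epsilon n\ln\frac1{1-\gamma}\le\frac{\epsilon T\Delta\gamma}{1-\gamma}. \tag{3}$$

**Forgetting samples.** The set $B_t$ is determined by $H_{t-1}$ and $v_{\le n_t}$. Because $C_{t-1}\cup V_{t-1}$ is consistent, none of the $\Delta$ entries $v_i$ with $n_t<i\le n_{t-1}$ lies in $B_t$.

Given $H_{t-1}$ and $v_{\le n_t}$, these entries are therefore confined to a set of $\nu^\Delta$-measure $(1-\gamma\mathcal D(B_t))^\Delta$. By the chain rule and (1),
$$\Psi_t'\le\Psi_{t-1}-\gamma\Delta q_t. \tag{4}$$

**Answering a query.** The query $x_t$ is independent of $(v,H_{t-1})$. In terms of mutual information and entropy,
$$\Psi_t-\Psi_t'=\mathrm I(v_{\le n_t};a_t\mid x_t,H_{t-1})\le\mathrm H(a_t\mid x_t).$$
We bound this entropy by a cross-entropy. Use the law that gives weight $1$ to $h(x_t)$ and weight $e^{-\gamma^2\Delta}$ to each other label, after normalization. This gives
$$\Psi_t-\Psi_t'\le\gamma^2\Delta q_t+\ln\big(1+(K-1)e^{-\gamma^2\Delta}\big)\le\gamma^2\Delta q_t+\eta. \tag{5}$$

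Sum (4) and (5) over $t$, and use (3) and $\Psi_T=0$. We obtain
$$\gamma(1-\gamma)\Delta\sum_{t=1}^Tq_t\le\frac{\epsilon T\Delta\gamma}{1-\gamma}+T\eta .$$
Since $\gamma(1-\gamma)\Delta\ge\frac{1-\gamma}{\gamma}\ln(K/\eta)\ge1$, the first claim follows. The second follows from $\mathbb P[a_t\ne f(x_t)]\le q_t+\epsilon$. ∎

## C Proof of Theorem 6.2

We first recall why every minimal inconsistent set has at most $k$ elements [15]. Suppose that such a set has more. Choose $k+1$ of its elements. For each of them, take a member of $\mathcal F$ that extends the set with that element removed. The NU operation applied to these functions extends the whole set, a contradiction.

In this proof, index the samples and the queries as a single sequence. Thus $(x_i,a_i)$ for $i\le n$ are the labeled samples, and $C_t$ includes them. Break ties deterministically. Put
$$\bar q_t=\frac1t\sum_{i\le t}\mathbb P[a_i\ne h(x_i)],\qquad\beta_t=\mathbb E\,\mathcal D(B(C_t)).$$
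Then $\bar q_n\le\epsilon$, and $\bar q_{t+1}\le\bar q_t+\beta_t/(t+1)$ for $t\ge n$.

**Lemma C.1.** *If $t\ge n$, $0<\theta\le1/2$ and $\bar q_t\le\theta$, then $\beta_t\le12k\theta\ln(K/\theta)$.*

*Proof.* Let $\nu$ draw $x\sim\mathcal D$ and label it $h(x)$ with probability $1-\theta$, and otherwise with a uniformly random different label.

The sequence $(a_1,\dots,a_t)$ is a function of $(x_1,\dots,x_t)$. Hence the divergence of $((x_i,a_i))_{i\le t}$ from $\nu^t$ is
$$t\Big[\bar q_t\ln\frac{K-1}{\theta}+(1-\bar q_t)\ln\frac1{1-\theta}\Big]\le3t\theta\ln\frac K\theta .$$
Let $(Z_1,\dots,Z_t)$ be this sequence in uniformly random order. By convexity, its divergence from $\nu^t$ obeys the same bound.

Given $Z_{\le j}$, the pair $Z_{j+1}$ cannot be $(x,h(x))$ with $x\in B(Z_{\le j})$. By the chain rule and (1), the divergence is at least
$$(1-\theta)\sum_{j=0}^{t-1}\mathbb E\,\mathcal D(B(Z_{\le j})).$$

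Each $x\in B(C_t)$ is already blocked by some $k-1$ of the $t$ pairs. These all fall in the first $j$ positions with probability $\binom j{k-1}/\binom t{k-1}$. Summing over $j$ gives
$$\binom tk\Big/\binom t{k-1}=\frac{t-k+1}k\ge\frac t{2k}.$$
Therefore $t\beta_t/(4k)\le3t\theta\ln(K/\theta)$. ∎

*Proof of Theorem 6.2.* Put $\ell_t=(n/t)^{24k}\ln(K/\epsilon)$ and $\theta_t=Ke^{-\ell_t}$. The sequence $\theta_t$ is increasing, and $\theta_n=\epsilon$. Since $n+T\le2T$, the claimed bound is at least $\epsilon+2\theta_{n+T}$. So we may assume that $\theta_{n+T}\le1/2$.

We show by induction that $\bar q_t\le\theta_t$ for $n\le t\le n+T$. Since $t\ge24k$,
$$\ell_t-\ell_{t+1}\ge\ell_t\big(1-e^{-24k/(t+1)}\big)\ge\frac{12k\ell_t}{t+1}.$$
Lemma C.1 then gives
$$\bar q_{t+1}\le\theta_t\Big(1+\frac{12k\ell_t}{t+1}\Big)\le\theta_te^{\ell_t-\ell_{t+1}}=\theta_{t+1}.$$

The expected fraction of the $T$ queries that are modified is at most $(n+T)\bar q_{n+T}/T\le2\theta_{n+T}$. Adding the model's error completes the proof. ∎

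## D Proof of Theorem 6.3

### D.1 Algebraic Facts

Let $\mathbf A$ be the algebra on $\mathcal Y$ whose operations are the polymorphisms of $\Gamma$. It is idempotent, because $\Gamma$ contains the singletons. Call a relation *invariant* if every polymorphism preserves it.

For $\mathbf a,\mathbf b\in\mathcal Y^d$ and $I\subseteq[d]$, let $\chi_I(\mathbf a,\mathbf b)$ equal $\mathbf b$ on $I$ and $\mathbf a$ elsewhere. A *$d$-cube operation* has arity $2^d-1$ and, for all $\mathbf a,\mathbf b$, maps the tuples $\chi_I(\mathbf a,\mathbf b)$ with $I\ne\emptyset$ to $\mathbf a$. By adding dummy arguments, it yields cube operations of all larger dimensions. We use the following published results.

- **(F0)** Every nonempty invariant relation is definable by finitely many $\Gamma$-constraints, using auxiliary variables [16].
- **(F1)** If $\mathbf A$ has no 3-cube operation, there are $\mathbf a,\mathbf b\in\mathcal Y^3$ and an invariant relation that contains every $\chi_I(\mathbf a,\mathbf b)$ with $I\ne\emptyset$ but does not contain $\mathbf a$ [17, Lemma 14].
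- **(F2)** If $\mathbf A$ has no cube operation, there are invariant sets $\emptyset\ne U'\subsetneq U\subseteq\mathcal Y$ such that $U^l\setminus(U\setminus U')^l$ is invariant for every $l$ [18].
- **(F3)** If $\mathbf A$ has a $d$-cube operation with $d\ge3$, the variety it generates is congruence modular. If that variety is also congruence distributive, then $\mathbf A$ has a $d$-ary NU operation [19, Theorems 2.12, 4.2 and 4.4].
- **(F4)** If the variety generated by $\mathbf A$ is not congruence meet-semidistributive, then $\mathbf A$ has an *affine factor* [20, Theorem 9.10; 21, Proposition 3.1; 22]. By this we mean an invariant set $U$ and a surjection $\pi:U\to G$ onto a nontrivial finite abelian group, such that every polymorphism $o$ satisfies
$$\pi(o(y_1,\dots,y_l))=\sum_i\alpha_i(\pi(y_i))\quad\text{on }U$$
for some endomorphisms $\alpha_i$ of $G$. This includes the case where all the operations act as projections on a two-element quotient.

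A modular, meet-semidistributive lattice is distributive. Hence (F3) and (F4) give:

- **(F5)** If $d\ge3$ and $\mathbf A$ has a $d$-cube operation but no $d$-ary NU operation, then it has an affine factor.

Replacing $G$ by $G/pG$ for a prime $p$ dividing $|G|$, we may assume that $G$ is a vector space over $\mathbb Z_p$.

### D.2 Codes and Gadgets

An *$(s,r,\delta)$-code* over $\mathbb Z_p$ consists of a subspace $\Lambda\subseteq\mathbb Z_p^s$ and a vector $w\in\mathbb Z_p^s$ such that:

- any $r$ coordinates of a uniformly random word of $\Lambda$ are independent and uniform;
- every word of $w+\Lambda$ has at least $\delta s$ nonzero coordinates.

The *pair code* $\Lambda=\{(c,c):c\in\mathbb Z_p\}$, $w=(0,1)$ is a $(2,1,\frac12)$-code.

For every prime $p$ and every multiple $s\ge40$ of $10$, there is also an $(s,\frac s{10},\frac1{10})$-code. To see this, choose $w$ and an $s\times\frac s2$ generator matrix uniformly at random. At most $2^{0.47s}(p-1)^{s/10}$ vectors have weight at most $s/10$. By a union bound, each of the two conditions fails with probability at most
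$$2^{0.47s}(p-1)^{s/10}p^{-s/2}\le2^{-0.03s}<\tfrac12 .$$

**Definition D.1.** A *gadget* for a code consists of an invariant relation $R\subseteq\mathcal Y^{1+s}$, labels $a,b$, and maps $y_1,\dots,y_s:\mathbb Z_p\to\mathcal Y$. Writing $y(c)=(y_1(c_1),\dots,y_s(c_s))$, we require:

- **(G1)** $(b,y(c))\in R$ for all $c\in\Lambda$, and $(a,y(c))\in R$ for all $c\in w+\Lambda$;
- **(G2)** if $(a,y')\in R$, then $y'$ differs from $y(0)$ in at least $\delta s$ coordinates.

These conditions imply $a\ne b$.

**Lemma D.2.** *If $\Gamma$ has no majority polymorphism, it has a gadget for a pair code. If it has no NU polymorphism, it has a gadget for an $(s,\frac s{10},\frac1{10})$-code, for every multiple $s\ge40$ of $10$.*

*Proof.* First suppose that $\mathbf A$ has an affine factor. We construct a gadget for any code over $\mathbb Z_p$.

Let $\Lambda_G\subseteq G^s$ be the span of the vectors $(c_1g,\dots,c_sg)$ with $c\in\Lambda$ and $g\in G$. Put
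$$R=\{(z,y')\in U^{1+s}:(\pi(y'_l)-w_l\pi(z))_{l\le s}\in\Lambda_G\}.$$
Endomorphisms of $G$ preserve this linear condition, so $R$ is invariant. Fix a nonzero $g_0\in G$. Choose the labels so that $\pi(a)=g_0$, $\pi(b)=0$ and $\pi(y_l(c))=cg_0$. Then (G1) holds.

For (G2), let $\varphi:G\to\mathbb Z_p$ be linear with $\varphi(g_0)=1$. If $(a,y')\in R$, then $(\varphi(\pi(y'_l)))_l\in w+\Lambda$. At every nonzero coordinate of this word we have $y'_l\ne y_l(0)$.

By (F5), two cases remain.

*No majority polymorphism and no 3-cube operation.* Take $R,\mathbf a,\mathbf b$ from (F1), and the pair code over $\mathbb Z_2$. Put $a=\mathbf a_1$ and $b=\mathbf b_1$. For $l=1,2$, put $y_l(0)=\mathbf a_{l+1}$ and $y_l(1)=\mathbf b_{l+1}$. The four tuples in (G1) have the form $\chi_I(\mathbf a,\mathbf b)$ with $I\ne\emptyset$. Condition (G2) says that $\mathbf a\notin R$.

*No NU polymorphism and no cube operation.* Take $U',U$ from (F2), and a code over $\mathbb Z_2$. Choose $a\in U\setminus U'$ and $b\in U'$, and put $y_l(0)=a$ and $y_l(1)=b$.

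Let $R$ consist of the $(z,y')\in U^{1+s}$ such that $z\in U'$ or at least $s/10$ coordinates of $y'$ lie in $U'$. Equivalently, $z$ together with any $9s/10+1$ coordinates of $y'$ includes an element of $U'$. Thus $R$ is an intersection of invariant relations. Conditions (G1) and (G2) follow from the definitions. ∎

### D.3 The Hard Instance

In case (a), take a gadget for the pair code and put $m=4\lambda^3N^2$. In case (b), take a gadget with $s=200\lambda^2N$ and put $m=1$. Define
$$M=\delta ms,\qquad J=\lfloor\epsilon n\rfloor+1,\qquad\alpha=\epsilon N/J .$$
Thus $M=4\lambda^3N^2$ in case (a), and $M=20\lambda^2N$ in case (b). In both cases,
$$\alpha n\le N,\qquad T\ge2\lambda^2M/\alpha. \tag{6}$$
The second inequality uses $1/\alpha\le(n+1/\epsilon)/N$.

**The requirement.** The domain consists of one unconstrained input and $J$ disjoint copies of the following structure.

A copy has inputs $z_1,\dots,z_N$, and inputs $(\kappa,l,v)$ for $\kappa\in[m]$, $l\in[s]$ and $v\in\mathbb Z_p^N$. We call $\kappa$ the *block* of such an input. A *sharing of $i$* is an $s\times N$ matrix whose $i$-th column lies in $w+\Lambda$ and whose other columns lie in $\Lambda$. For each $\kappa$, each $i$, and each sharing of $i$ with rows $Q_1,\dots,Q_s$, impose $R$ on
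$$\big(z_i,(\kappa,1,Q_1),\dots,(\kappa,s,Q_s)\big).$$
By (F0), this is a $\Gamma$-requirement once we add auxiliary inputs. These will have probability zero.

**The model.** Put $h(z_i)=a$ and $h(\kappa,l,v)=y_l(0)$. On all other inputs $h$ is arbitrary.

**The ground truth.** Independently for each copy, draw $j\in[N]$ uniformly. Then draw independent uniform sharings $Q^1,\dots,Q^m$ of $j$. Define $f(z_j)=b$, $f(z_i)=a$ for $i\ne j$, and
$$f(\kappa,l,v)=y_l\Big(\sum_{i\ne j}(v_i-Q^\kappa_{l,i})\Big).$$

Consider the constraint given by $\kappa$ and a sharing $Q$ of $i$. On its last $s$ inputs, $f$ takes the values $y(c)$, where $c$ is the sum of all columns of $Q-Q^\kappa$ except the $j$-th. We have $c\in\Lambda$ if $i=j$, and $c\in w+\Lambda$ otherwise. By (G1) the constraint holds. So $f$ extends to a member of $\mathcal F$. We let it agree with $h$ on the unconstrained input.

**The distribution.** In each copy, give mass $\alpha/N$ to each $z_i$. Give mass $\alpha/M$ to each of the $ms$ *active* inputs $(\kappa,l,Q^\kappa_l)$. The total mass used is $\epsilon N(1+1/\delta)\le1$. The rest goes to the unconstrained input.

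The model is correct on the active inputs, and errs on exactly one $z_i$ per copy. Therefore $L_{\mathcal D}(h)=J\alpha/N=\epsilon$.

### D.4 Analysis

Fix a CV and one copy. Probabilities below include the random choice of $(\mathcal D,f)$. Put $t_0=\lceil\lambda N/\alpha\rceil$.

**The CV cannot locate the mistake in time.** Call the copy *exposed* if some block contributes more than $r$ distinct inputs to the $n$ samples and the first $t_0$ queries. By (6), $\alpha(n+t_0)\le2\lambda N$.

In case (a), a union bound over blocks and pairs of draws gives
$$\mathbb P[\text{exposed}]\le m\big(\alpha(n+t_0)/M\big)^2\le1/\lambda .$$
In case (b), the expected number of draws that hit the block is $10\alpha(n+t_0)\le20\lambda N$. Since $r=20\lambda^2N$, Markov's inequality gives the same bound.

Generate each draw in two stages. First choose an *address*: the unconstrained input, or a copy together with an index $i$ or a pair $(\kappa,l)$. Then look up the corresponding input. The addresses are independent of all the hidden choices, and they determine whether the copy is exposed.

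Condition on the addresses of the first $n+t_0$ draws, and suppose that the copy is not exposed. At most $r$ rows of each $Q^\kappa$ are then observed. By the first property of the code, these rows are independent and uniform for every value of $j$. So everything that the CV has seen by time $t_0$ is conditionally independent of $j$.

Let $W$ be the set of indices $i$ such that $z_i$ was queried by time $t_0$ and answered with $a$. Let $W'$ be the set of those queried by then and answered otherwise. We obtain
$$\mathbb P[j\in W]\ge\frac{\mathbb E|W|}N-\frac1\lambda,\qquad\frac{\mathbb E(|W|+|W'|)}N\ge1-e^{-\lambda}\ge1-\frac1\lambda. \tag{7}$$

**Either decision is costly.** Fix $t$ with $t-1\ge\lambda M/\alpha$. In particular $t>t_0$. By consistency, a repeated query receives its earlier answer. We bound from below the mass of the inputs in this copy that have already been answered wrongly.

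The inputs $z_i$ with $i\in W'\setminus\{j\}$ contribute at least $\alpha(|W'|-1)/N$.

Now suppose that $j\in W$, and let $g\in\mathcal F$ extend $C_{t-1}$. Then $g(z_j)=a$. By (G2), $g$ differs from $f$ on at least $\delta s$ active inputs in every block. These inputs have total mass at least $\alpha$. Each of them that has already been queried was answered wrongly.

The expected mass of the active inputs not yet queried is at most $(\alpha/\delta)e^{-\lambda}\le\alpha/\lambda$. By (7) and $N\ge\lambda$, the probability that $x_t$ lies in this copy and is answered wrongly is at least
$$\alpha\Big(\frac{\mathbb E|W'|-1}N+\mathbb P[j\in W]-\frac1\lambda\Big)\ge\alpha\Big(1-\frac4\lambda\Big).$$

Summing over the $J$ copies gives $\mathbb P[a_t\ne f(x_t)]\ge(1-4/\lambda)N\epsilon$. By (6), this holds for all but at most $\lambda M/\alpha+1\le T/\lambda$ values of $t\le T$. Thus the average of $\mathrm{Err}_T$ over the random $(\mathcal D,f)$ is at least $(1-5/\lambda)N\epsilon$. Some choice of $(\mathcal D,f)$ attains this value. ∎

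## E Proofs of Theorems 5.2 and 6.4

*Proof of Theorem 5.2.* Choose integers $\lambda\ge\max(6,2/\gamma)$ and $N\ge\max(\lambda,1/(3\epsilon))$. Apply Theorem 6.3(a) with $n=0$ and model error $1/(3N)\le\epsilon$. The resulting error is at least $(1-5/\lambda)/3\ge1/3-\gamma$. ∎

*Proof of Theorem 6.4.* The general upper bound follows from Theorem 6.1 with $\gamma=1/2$ and with $\eta/2$ in place of $\eta$, since $5\epsilon\le\eta/2$. Part 1 follows from Theorem 5.1.

For the lower bound in part 2, apply Theorem 6.3(a) with $\lambda=10$ and $N=\lfloor1/(3\epsilon)\rfloor$. For large $T$, its hypothesis holds whenever $n\le10^{-6}\epsilon T$. The error is then at least $(1/3-\epsilon)/2>\eta$.

For the limit in part 2, fix $\tau\in(0,1]$ and apply Theorem 6.2 with $n=\lceil\tau T\rceil$. For large $T$ the error is at most $\epsilon+2K(\epsilon/K)^{(\tau/2)^{24k}}$. This is below $\eta$ once $\epsilon$ is small enough, and $\tau$ was arbitrary.

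For part 3, apply Theorem 6.3(b) with $\lambda=10$ and $N=\lfloor1/(11\epsilon)\rfloor$. For large $T$, its hypothesis holds whenever $n\le10^{-6}T$. The error is then at least $(1/11-\epsilon)/2>1/30$. ∎

## F Summary of Notations

| Symbol | Meaning |
|---|---|
| $\Gamma$, $\mathcal F$ | constraint language; set of functions satisfying the requirement |
| $h$, $f$, $\mathcal D$ | model; ground truth; input distribution |
| $K$, $T$, $n$ | numbers of labels, queries and verification samples |
| $\epsilon$, $\eta$ | model error; target error or additive slack |
| $C_t$ | transcript of the first $t$ queries and answers |
| $A_C(x)$, $B(C)$ | labels allowed at $x$; inputs at which the model's label is not allowed |
| $\mathrm{Err}_T$ | average error of the first $T$ answers |
| $n_\Gamma(T,\epsilon,\eta)$ | optimal number of verification samples |
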